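\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{A robust method based on sign changes for solving LOVO problems
with Haar models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the fitting of a model with $n$ parameters and one regressor
to data containing outliers. The model may be nonlinear, but must satisfy
the Haar condition: it interpolates any $n$ points, and two of its curves
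cross fewer than $n$ times. The trusted points must be exact, or accurate
enough that every outlier lies outside the envelope of the curves through
them. If a fraction $\eta$ of the points are outliers, random sampling
needs at least $e^{\eta n}$ trials on average to draw $n$ trusted points.
We show that $O(n\log n)$ interpolations suffice, given $4n+8$ or more
points and arbitrarily placed outliers with $\eta\le c/\log^5(2n)$. For
randomly placed outliers of any fixed rate below $1/2$, and on the order
of $n\log n$ points, a second method needs at most $n+1$ interpolations on
average. With exact trusted points, both methods find the number of
outliers and the global solution of the Low Order-Value Optimization
(LOVO) problem, without a starting point. The results cover all totally
positive linear models and positive sums of exponentials with unknown
rates in a given interval.
\end{abstract}

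\section{Introduction}

The problem studied in this work is the following. We are given points
$(t_i,y_i)\in\R^2$, with $t_1<\dots<t_r$, and a model $\phi(x,t)$ with $n$
parameters. The functions $\phi(x,\cdot)$ are called \emph{curves}. An
unknown set of \emph{trusted} points follows one of the curves. The
remaining points, which form a set $O$, are \emph{outliers}: their values
$y_i$ are wrong. We want to find the curve without knowing $O$ or its size.

For $1\le p\le r$, let $S_p(x)$ be the sum of the $p$ smallest of the
numbers $\frac12(y_i-\phi(x,t_i))^2$. The LOVO problem~\cite{AMMY}, known
in statistics as least trimmed squares~\cite{Rou}, is
\begin{equation}\label{eq:lovo}
  \min_x S_p(x).
\end{equation}
Castelani, Lopes, Shirabayashi and Sobral~\cite{CLSS} compute weakly
critical points of~\eqref{eq:lovo} by a Levenberg--Marquardt method. They
look for global minimizers by multistart and choose $p$ by voting. These
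two steps have no guarantee, and the authors observe that the problem gets
harder as the number of parameters grows. We ask whether the global
minimizer and $p$ can be found at a cost polynomial in $n$.

Some structure is needed. Robust fitting is hard even for linear
models~\cite{CCN,ATYC}, and the bounds for exact methods are exponential
in $n$~\cite{MGM}. RANSAC~\cite{FB} only requires a routine that
interpolates $n$ points. However, with a fraction $\eta$ of outliers it
needs at least $(1-\eta)^{-n}$ trials on average, which is polynomial only
for $\eta=O(\log n/n)$. The polynomial-time methods for general linear
models tolerate fractions of the same order~\cite{BK,HM}.

More is known in special cases. Polynomials can be decoded from a constant
fraction of arbitrary errors~\cite{WB}, by a method that depends on their
multiplicative structure. Randomly placed outliers have been treated for
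polynomials~\cite{GZ,KKP}, for linear and ReLU models~\cite{DPT}, and for
sums of sinusoids~\cite{FTWZ,CD}. For sums of real exponentials, Kaltofen
and Pernet~\cite{KP} deduce uniqueness from Descartes' rule of signs, but
leave efficient decoding up to that radius open.

This work shows that a bound on the number of crossings, which is the
usual reason for uniqueness, also gives an efficient algorithm. We assume
the classical Haar condition, in the nonlinear form of Motzkin and
Tornheim~\cite{Mot,Tor}. Like RANSAC, we access the model only by
interpolation and look for $n$ trusted points. The trusted points must be
exact or satisfy Assumption~\ref{as:gross}. Under these hypotheses, the
main results are the following.
\begin{itemize}
\item If $r\ge4n+8$ and at most $cr/\log^5(2n)$ points are outliers, in
  any positions, then $O(n\log n)$ interpolations suffice
  (Theorem~\ref{th:main}). This fraction is optimal up to the logarithmic
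  factor. To our knowledge, no polynomial-time method went beyond
  $O(\log n/n)$, even for general linear Haar models.
\item If trusted points are the majority in each of $3n$ consecutive
  blocks, then $n+1$ interpolations suffice on average
  (Theorem~\ref{th:repair}). This covers randomly placed outliers of any
  fixed rate below $1/2$, with $O(n\log n)$ points.
\item If one more crossing is allowed, no method based on interpolation
  improves on the exponent of RANSAC (Proposition~\ref{pr:sharp}).
\end{itemize}

The paper is organized as follows. Section~\ref{sec:pivot} describes the
method for arbitrary outliers and proves the main theorem.
Section~\ref{sec:repair} presents the second method.
Section~\ref{sec:models} discusses the models that are covered and the
comparison with RANSAC. Conclusions are given in Section~\ref{sec:concl}.

\section{The pivot method for LOVO problems}\label{sec:pivot}

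We identify data points with their indices, and write $S+x$ and $S-x$ for
the insertion and removal of an index. A set is \emph{clean} if it
contains no outlier. A function $v$ \emph{alternates} on
$u_1<\dots<u_k$, with sign $\epsilon=\pm1$, if
$\epsilon(-1)^jv(t_{u_j})\ge0$ for all $j$. Zero values are allowed.
Curves that agree at all the $t_i$ are regarded as equal.

\begin{assumption}[Haar condition]\label{as:haar}
For every set $S$ of $n$ data points there is a curve $g_S$ through them.
If the difference of two curves alternates on $n+1$ points, then the
curves are equal.
\end{assumption}

It follows that $g_S$ is unique. An \emph{interpolation} is the
computation of the values of one $g_S$ at the $t_i$.

\begin{assumption}\label{as:gross}
For every outlier $i$, the number $y_i-g_S(t_i)$ is nonzero and has the
same sign for all clean sets $S$ of $n$ points.
\end{assumption}

We call the data \emph{exact} if the trusted points are precisely the
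points on some curve $f$. Then $g_S=f$ for all clean $S$, so
Assumption~\ref{as:gross} holds, however small the errors of the outliers
are. Both assumptions are in force in this section and the next.

For $T=\{u_1<\dots<u_{n+1}\}$, let
\begin{equation}\label{eq:chi}
  \chi_0(T)=(-1)^j\sgn\bigl(y_{u_j}-g_{T-u_j}(t_{u_j})\bigr).
\end{equation}
The next property is familiar for divided differences~\cite{EM}. Sign
functions with this property are called signotopes~\cite{FW}.

\begin{proposition}\label{pr:mono}
The value~\eqref{eq:chi} does not depend on $j$. For every
$U=\{u_1<\dots<u_{n+2}\}$, the sequence $\chi_0(U-u_j)$ is monotone in $j$.
\end{proposition}

\begin{proof}
Fix a set $S$ of $n-1$ points, and let $N(x)$ be the number of its
elements smaller than $x$. If $g\ne g'$ both pass through $S$, then
$(-1)^{N(x)}(g-g')(t_x)$ has the same nonzero sign for all $x\notin S$.
Otherwise, $g-g'$ would alternate on $S$ together with two more points.

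Fix $z\notin S$ and put $v(x)=(-1)^{N(z)}g_{S+x}(t_z)$. For $x<x'$ outside
$S$, formula~\eqref{eq:chi} gives
\[
  \chi_0(S+x+x')=\sgn(v(x')-v(x)),
\]
both with $u_j=x$, $j=N(x)+1$, and with $u_j=x'$, $j=N(x')+2$. This proves
the first claim. For $x<x'<x''$ in $U$, take $S=U-x-x'-x''$. The sign of a
sum lies between the signs of its two terms. Hence $\chi_0(U-x')$ lies
between $\chi_0(U-x)$ and $\chi_0(U-x'')$.
\end{proof}

\begin{defn}
Let $\chi(T)=1$ if $\chi_0(T)\ge0$, and $\chi(T)=-1$ otherwise. The
\emph{pivot} of a set $U$ of $n+2$ points is the point $u_j$ for which
$\chi(U-u_j)\ne\chi(U-u_{j+1})$. If there is none, the pivot is $u_{n+2}$.
\end{defn}

Bisection finds the pivot with $O(\log(2n))$ interpolations. When $U$ has a
single outlier, the pivot is that outlier or its cyclic predecessor.
Several outliers can place the pivot elsewhere. We will draw $U$ so that
its density fluctuates strongly at every scale, and prove that the pivot
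then tends to fall near outliers.

Suppose that $n\ge n_0$, a sufficiently large absolute constant. Let $L$ be
the largest integer with $80L^22^L\le n+2$, and set
\[
  Q=40L,\qquad N_0=2Q\,2^L,\qquad R=n+2+LN_0\le2n+4,\qquad \kappa=10\ln R.
\]
A \emph{pool} is a set of $R$ points. We arrange it on a circle, in
increasing order, and divide it into $N_0$ arcs, the \emph{cells of level}
$0$. Each of these cells has two points assigned to each of the levels
$0,\dots,L-1$, and at most $7L$ further points, called \emph{fixed}. This
is possible because there are $n+2-LN_0\le7LN_0$ fixed points.

For $0<\ell<L$, the cells of level $\ell$ are obtained by joining
consecutive cells of level $\ell-1$ in pairs. Thus, a cell of level $\ell$
has at most $9L2^\ell$ points, and there are $4Q$ cells of level $L-1$. The
\emph{pad} of a cell of level $\ell$ is the ordered list of its points
assigned to level $\ell$. It has $2K$ points, where $K=2^\ell$. Different
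pads are disjoint.

Each pad $A$ receives an independent \emph{count} $c_A$, with law
\begin{equation}\label{eq:w}
  w_K(j)\propto\exp(-\kappa|j-K|/K),\qquad j=0,\dots,2K.
\end{equation}
Exponential tails play a similar role in the random graph decompositions
of~\cite{MPX}. The fixed points and the first $c_A$ points of every pad $A$
are \emph{active}. Let $U(c)$ be the set of active points, and let $Z$ be
the probability that $|U(c)|=n+2$.

Every level has an even number of pads. Therefore $|U(c)|-(n+2)$ is a sum
$Y+Y'$ of two independent copies of a symmetric variable with at most
$R+1$ values. Consequently,
\begin{equation}\label{eq:Z}
  Z=\Pr(Y=Y')\ge\frac1{R+1}.
\end{equation}
So the law conditioned on $|U(c)|=n+2$ can be sampled by rejection, in
expected polynomial time and with no interpolation.

\begin{algo}[pivot method]\label{alg:pivot}
Draw $4n+8$ distinct data points uniformly at random. Repeat the following
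round $2n+4$ times, and return the stored curves.
\begin{enumerate}
\item Take the first $R$ remaining points as the pool. Draw $U=U(c)$,
  conditioned on $|U|=n+2$.
\item Store the curve through the first $n$ points of $U$. Compute the
  pivot $z$ of $U$.
\item Choose $\ell\in\{0,\dots,L-1\}$ uniformly. Choose uniformly a cell of
  level $\ell$ among those at most $2Q$ cells away from the one containing
  $z$.
\item With probability $1/2$, discard a uniform point of this cell.
  Otherwise, discard the last active point of its pad (or any point of the
  cell, if the count is zero).
\end{enumerate}
For $n<n_0$, a round takes any $n+2$ remaining points as $U$, stores a
curve as above, and discards a uniform point of $U$.
\end{algo}

In what follows, we show that each round has a good chance of making
progress. The idea is to delete the outliers one at a time, in the analysis
only. Deleting an outlier outside an arc can hardly make the pivot less
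likely to fall in that arc. When no outlier is left, no pivot mass is left
either, in the sense defined next. Hence there was little mass far from the
outliers at the start.

Let $\chi^*(T)=0$ if $T$ is clean, and $\chi^*(T)=\chi(T)$ otherwise. For
$U=\{u_1<\dots<u_{n+2}\}$, put $s_j=\chi^*(U-u_j)$ and $s_{n+3}=-s_1$.
Let $\pi_U$ be the measure with mass $|s_{j+1}-s_j|/2$ at $u_j$. There are
three cases.
\begin{itemize}
\item If $U$ is clean, then $\pi_U=0$.
\item If $U$ has at least two outliers, then $\pi_U$ is the unit mass at
  the pivot.
\item If $u_k$ is the only outlier, then~\eqref{eq:chi} and
  Assumption~\ref{as:gross} give, for some $s=\pm1$,
  \begin{equation}\label{eq:single}
    \chi_0(U-u_j)=-s\ \ (j<k),\qquad \chi_0(U-u_j)=s\ \ (j>k).
  \end{equation}
  So $\pi_U$ has mass $1/2$ at $u_k$ and at its cyclic predecessor. One of
  these is the pivot.
\end{itemize}
Write $[x,x')$ for the arc going forward from $x$ to $x'$, which includes
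$x$ but not $x'$. In all three cases,
\begin{equation}\label{eq:arc}
  \pi_U[u_j,u_k)=
  \begin{cases}|s_j-s_k|/2,&j<k,\\ |s_j+s_k|/2,&j>k.\end{cases}
\end{equation}

\begin{lemma}\label{le:tri}
Let $S$ have $n$ points, and let $x,x',x''\notin S$ be distinct points in
cyclic order. Each of the numbers
\[
  \pi_{S+x+x'}[x,x'),\qquad \pi_{S+x'+x''}[x',x''),\qquad
  \pi_{S+x+x''}[x,x'')
\]
is at most the sum of the other two.
\end{lemma}

\begin{proof}
Put $\xi(u)=\chi^*(S+u)$ for $u\ge x$, and $\xi(u)=-\chi^*(S+u)$ for $u<x$.
By~\eqref{eq:arc}, the three numbers are half the pairwise distances
between $\xi(x)$, $\xi(x')$ and $\xi(x'')$.
\end{proof}

We now average this inequality over the counts of two pads. Take two
different cells whose pads have $2K$ points each, with $K\ge2$. Let
$(a_1,\dots,a_k)$ and $(b_1,\dots,b_{k'})$ be sublists of these pads, with
$k,k'\ge3K/2$. Write $w=w_K$ and $\lambda=\kappa/K$. By~\eqref{eq:w},
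\begin{equation}\label{eq:smooth}
  e^{-\lambda}\le\frac{w(j+1)}{w(j)}\le e^{\lambda},\qquad
  w(j)\le R^{-5}\ \text{ if }\ |j-K|\ge K/2 .
\end{equation}
For a set $X$ disjoint from both pads and an arc $J$, define
\[
  \br{J}_X=\sum_{\substack{1\le j\le k,\ 1\le j'\le k'\\ |X|+j+j'=n+2}}
  w(j)w(j')\,\pi_{X\cup\{a_1,\dots,a_j,b_1,\dots,b_{j'}\}}(J).
\]
The ends of $J$ may depend on the term. In that case, $\alpha$ stands for
$a_j$ and $\beta$ for $b_{j'}$. Let $I$ be the arc from the first cell to
the second, including both.

\begin{lemma}\label{le:del}
Let $i\notin X$ be a point in neither of the two cells.
\begin{enumerate}
\item[(a)] If $i\in I$, then
  $\br{[\alpha,\beta)}_X\le e^{3\lambda}\br{[\alpha,\beta)}_{X+i}+2R^{-5}$.
\item[(b)] If $i\notin I$, and $H$ is an arc containing $I$ and $i$, or the
  whole circle, then
  \[
    \br{[\alpha,\beta)}_{X+i}\le\br{[\alpha,\beta)}_X
    +3\lambda\br{H}_{X+i}+2R^{-5}.
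  \]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the pairs with $1\le j<k$, $1\le j'<k'$ and $|X|+j+j'=n$. For each
of them, apply Lemma~\ref{le:tri} to
$S=X\cup\{a_1,\dots,a_j,b_1,\dots,b_{j'}\}$ and the points
$a_{j+1},b_{j'+1},i$. Sum with weights $w(j)w(j')$.

Each of the three resulting sums is a bracket in which one or both counts
are shifted by one. By~\eqref{eq:smooth}, each shift changes the weights by
a factor between $e^{-\lambda}$ and $e^\lambda$. At most two terms of each
bracket are missing. They have a count equal to $1$ or to the length of its
list, so each is at most $R^{-5}$.

In case (a), we obtain
\[
  e^{-2\lambda}\bigl(\br{[\alpha,\beta)}_X-2R^{-5}\bigr)\le
  e^\lambda\bigl(\br{[\alpha,i)}_{X+i}+\br{[i,\beta)}_{X+i}\bigr),
\]
which is the claim. In case (b), suppose that $i$ follows $I$ in $H$. We
obtain
\[
  e^{-\lambda}\bigl(\br{[\alpha,i)}_{X+i}-2R^{-5}\bigr)\le
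  e^{2\lambda}\br{[\alpha,\beta)}_X+e^\lambda\br{[\beta,i)}_{X+i}.
\]
Therefore,
\[
  \br{[\alpha,\beta)}_X\ge(1-3\lambda)\br{[\alpha,i)}_{X+i}
  -\br{[\beta,i)}_{X+i}-2R^{-5}.
\]
The claim follows, because $[\alpha,i)\subset H$ is the disjoint union of
$[\alpha,\beta)$ and $[\beta,i)$. If $i$ precedes $I$, use $[i,\beta)$ and
$[i,\alpha)$ in place of $[\alpha,i)$ and $[\beta,i)$.
\end{proof}

Part (b) is an averaged form of Rolle's theorem. Its main error term is
proportional to the mass of the nearby arc $H$. This allows us to add the
errors over many arcs.

To do so, we build a tree of arcs by the shifting technique~\cite{HMa}. At
each level $\ell$, choose an offset modulo $Q$ and place a \emph{cut} after
every $Q$-th cell. The \emph{root} is the whole circle. It has level $L$ and
is its own \emph{core}. The cuts of level $\ell$ divide the cores of level
$\ell+1$ into the \emph{windows} of level $\ell$. The core of such a window
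is what remains after removing its first and last cells of level $\ell$. We
call the pads of these two cells its \emph{end pads}. A window other than
the root has at most $Q$ cells, and every window has at most four children.

Let $\theta=1/(4000\kappa L)$. A window of level $\ell$, possibly the root,
is \emph{sparse} if it contains at most $\theta2^\ell$ outliers. It is
\emph{good} if it and all its ancestors are sparse. Let $G_W$ be the event
that every end pad of $W$ and of its ancestors has a positive count and a
trusted last active point. The root has no end pads.

For a set $D$ of outliers, an arc $J$ and an event $G$, define
\[
  M_D(J;G)=Z^{-1}\,\E\bigl[\mathbf 1_G\,
  \mathbf 1_{|U(c)\setminus D|=n+2}\;\pi_{U(c)\setminus D}(J)\bigr].
\]
Here the counts are independent, with no conditioning. We omit $G$ when it
is the sure event. Note that $M_\emptyset$ has total mass at most $1$.

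\begin{lemma}\label{le:tree}
For any offsets, the sum of $M_\emptyset(\operatorname{core}W;G_W)$ over the
good windows $W$ of level $0$ is at most $1/20$.
\end{lemma}

\begin{proof}
Put $x_W=M_{O\cap W}(\operatorname{core}W;G_W)$ and $\tau=1/(2000L)$. For a
window $W$ other than the root, let $W^+$ be $W$ together with the two
adjacent cells of its level, and put $\mu_W=M_\emptyset(W^+)$. For the root,
put $\mu_W=1$. We claim that every child $W'$ of a sparse window $W$
satisfies
\begin{equation}\label{eq:child}
  x_{W'}\le e^{4\tau}\bigl(M_{O\cap W}(W';G_W)+6\tau\mu_W+O(R^{-3})\bigr).
\end{equation}

Let $W$ have level $\ell$ and $m$ outliers. The claim is clear if $m=0$ or
if $W'$ has an empty core. Otherwise, set $K=2^{\ell-1}$ and
$\lambda=\kappa/K$. Since $1\le m\le2\theta K$, we have $K\ge2$, $m\le K/2$
and $\lambda m\le\tau$.

Form the brackets with the trusted points of the two end pads of $W'$. The
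$j$-th trusted point of either pad has position between $j$ and $j+m$. So,
on the event that both pads end in trusted points, the probability of their
counts is within a factor $e^{2\tau}$ of the bracket weight $w(j)w(j')$. The
event $G_W$ depends only on the other pads.

Add the outliers of $W\setminus W'$ one at a time to $D_0=O\cap W'$. This
gives sets $D_0\subset\dots\subset D_h=O\cap W$, with $h\le m$. Let $X_s$
consist of the active points that are neither in $D_s$ nor in the two pads.
We have $\operatorname{core}W'\subset[\alpha,\beta)\subset W'$. Fix the
counts of the other pads, apply Lemma~\ref{le:del}(b) with $H=W$ to each
added outlier that is active, and then average. This gives
\begin{align}
  x_{W'}&\le e^{2\tau}Z^{-1}\,
  \E\bigl[\mathbf 1_{G_W}\br{[\alpha,\beta)}_{X_0}\bigr]\notag\\
  &\le e^{4\tau}M_{O\cap W}(W';G_W)
  +e^{2\tau}Z^{-1}\sum_{s<h}\bigl(3\lambda\,\E\br{W}_{X_s}+2R^{-5}\bigr).
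  \label{eq:sum}
\end{align}
By~\eqref{eq:Z} and~\eqref{eq:sum}, it remains to prove that
\begin{equation}\label{eq:stage}
  Z^{-1}\,\E\br{W}_{X_s}\le2\mu_W+O(R^{-3}).
\end{equation}

Suppose first that $W$ is not the root. The left side of~\eqref{eq:stage} is
at most $e^{2\tau}M_{D_s}(W)$. Now form brackets with the complete pads of
the two cells of $W^+\setminus W$. For these,
$W\subset[\alpha,\beta)\subset W^+$, and all the points of $D_s$ lie between
the two cells. Apply Lemma~\ref{le:del}(a) to each active point of $D_s$.
Zero counts have probability at most $2R^{-5}$, so we obtain
\[
  M_{D_s}(W)\le e^{3\tau}M_\emptyset(W^+)+O(mR^{-5}/Z).
\]
This proves~\eqref{eq:stage}.

Suppose now that $W$ is the root. Then $\br{W}_{X_s}$ is at most the sum of
$w(j)w(j')$ over the pairs with $|X_s|+j+j'=n+2$. Let $d\le m$ be the number
of active points of $D_s$ outside the two pads. The counts $j-d$ and $j'$
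give $|U(c)|=n+2$. Moreover, $w(j)\le e^\tau w(j-d)$ for $j\ge d$, and
$w(j)\le R^{-5}$ for $j<d$. Thus $\E\br{W}_{X_s}\le e^\tau Z+mR^{-5}$. This
proves~\eqref{eq:stage} again, and hence~\eqref{eq:child}.

Let $\Sigma_\ell$ be the sum of $x_W$ over the good windows of level $\ell$.
The children of $W$ are disjoint subsets of its core, and there are at most
four of them. On each level there are at most $R$ windows, and their numbers
$\mu_W$ add up to at most $3$. Summing~\eqref{eq:child}, we get
\[
  \Sigma_{\ell-1}\le e^{4\tau}\bigl(\Sigma_\ell+72\tau+O(R^{-2})\bigr).
\]
We have $\Sigma_L=0$, because only clean sets remain when all the outliers
are deleted. Therefore
$\Sigma_0\le e^{0.002}\,(0.036+O(LR^{-2}))\le1/20$. Finally, a sparse window
of level $0$ has no outliers, so $\Sigma_0$ is the sum in the statement.
\end{proof}

\begin{lemma}\label{le:round}
There is an absolute constant $c_0>0$ such that, in every round of
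Algorithm~\ref{alg:pivot} and for every pool, the probability that $U$ is
clean or an outlier is discarded is at least $q=c_0/\log^5(2n)$.
\end{lemma}

\begin{proof}
For $n<n_0$ the probability is at least $1/(n+2)$, so let $n\ge n_0$.

A point that is in no core of level $0$ lies in an end cell of a window of
some level $\ell$. That end of the window is a cut or an end of the parent's
core. Going up the tree, we reach a cut of some level $j\ge\ell$, after
crossing at most one cell of each of the levels $\ell,\dots,j$. The point is
then in one of the four cells of level $j$ nearest to that cut. For uniform
offsets, this has probability at most $4L/Q$. We can therefore fix offsets
for which the pivot $z$ misses the cores of level $0$ with probability at
most $1/10$.

If $U$ is not clean, then $\pi_U$ has mass at least $1/2$ at $z$. By
Lemma~\ref{le:tree}, there is probability at most $1/10$ that $U$ is not
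clean and $z$ is in the core of a good window $W$ of level $0$ for which
$G_W$ holds. The probability that some count is zero is at most
$R\cdot R^{-10}/Z\le1/20$. So, with probability at least $3/4$, one of the
following occurs:
\begin{enumerate}
\item[(i)] $U$ is clean;
\item[(ii)] $z$ lies in a window that is not sparse;
\item[(iii)] $z$ lies in a window with an end pad whose last active point is
  an outlier.
\end{enumerate}
Step 3 selects each cell of the window in (ii) or (iii) with probability at
least $1/(L(4Q+1))$. For the root, we use the cells of level $L-1$. In case
(iii), an outlier is thus discarded with probability at least
$1/(2L(4Q+1))$. In case (ii), the probability is at least
\[
  \frac{\theta2^\ell}{2L(4Q+1)\cdot9L2^\ell}
  =\Omega\Bigl(\frac1{\kappa L^4}\Bigr).
\]
Both $\kappa$ and $L$ are $O(\log n)$, which proves the result.
\end{proof}

We can now state the main result.

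\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ with the following property. Suppose
that Assumptions~\ref{as:haar} and~\ref{as:gross} hold, that $r\ge4n+8$, and
that
\[
  |O|\le\frac{c\,r}{\log^5(2n)}.
\]
Then Algorithm~\ref{alg:pivot} performs $O(n\log(2n))$ interpolations. With
probability at least $1/2$, one of its $2n+4$ curves passes through $n$
trusted points.
\end{theorem}

\begin{proof}
Each round uses $O(\log(2n))$ interpolations. Condition on the initial
sample, and suppose that it has $m$ outliers. If $m=0$, the first round
succeeds. Otherwise, let $T$ be the first round with a clean $U$, or $2n+4$
if there is none. The event of Lemma~\ref{le:round} occurs at most
$m+1\le2m$ times in the first $T$ rounds. Hence $q\,\E T\le2m$, and the
probability of failure is at most $2m/(q(2n+4))$.

The mean of $m$ is $(4n+8)|O|/r$. So the algorithm fails with probability at
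most $4|O|/(qr)$, which is at most $1/2$ for $c=c_0/8$.
\end{proof}

\begin{corollary}\label{co:exact}
Suppose, in addition, that the data are exact, with curve $f$. Repeat
Algorithm~\ref{alg:pivot} until some stored curve passes through at least
$(r+n)/2$ points. This takes $O(n\log(2n))$ interpolations on average and
always returns $f$, and therefore $O$. Moreover, $f$ is the only curve that
globally minimizes $S_p$, for every $p$ with $n+|O|\le p\le r-|O|$.
\end{corollary}

\begin{proof}
We have $|O|\le qr/8\le r/8$, so $r\ge n+2|O|$. The curve $f$ passes through
$r-|O|\ge(r+n)/2$ points. Any other curve passes through at most
$n-1+|O|<(r+n)/2$ points.
\end{proof}

\section{The repair system}\label{sec:repair}

The main limitation of Algorithm~\ref{alg:pivot} is the logarithmic factor
in the fraction of outliers. It can be removed when the outliers do not
dominate any block of consecutive points. We then keep a single sample and
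repair it, letting the neighbors of each sample point vote on whether to
replace it.

Divide the data into $3n$ consecutive blocks
$A_1,B_1,C_1,\dots,A_n,B_n,C_n$. The \emph{vote} of a block on a curve $g$ is
$+1$ if at least half of its residuals $y_i-g(t_i)$ are nonnegative, and
$-1$ otherwise. Block medians of residuals go back to~\cite{BM} and are also
used in~\cite{KKP}. The random walk below resembles the one
of~\cite{Pap} for satisfiability.

\begin{algo}[repair method]\label{alg:repair}
Choose $u_j\in B_j$ uniformly for each $j$, and repeat the following steps.
\begin{enumerate}
\item Compute and store the curve $g$ through $u_1,\dots,u_n$.
\item Call $u_j$ \emph{suspect} if $A_j$ and $C_j$ cast the same vote on
  $g$.
\item Replace each suspect $u_j$ by a new uniform point of $B_j$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{le:alt}
If a curve passes through an outlier, then its residuals do not alternate
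on any $n+1$ trusted points.
\end{lemma}

\begin{proof}
First, suppose that the residuals of a curve $g$ alternate with sign
$\epsilon$ on a set $T$ of $n+1$ points, and are not all zero there. Then
$\chi_0(T)=\epsilon$. Otherwise, for $u\in T$, the difference $g_{T-u}-g$
would alternate on $T$. This would give $g=g_{T-u}$, and then
$\chi_0(T)=\epsilon$ by~\eqref{eq:chi}.

Now let $g$ pass through the outlier $i$, and suppose that its residuals
alternate on a clean set $T$. By Assumption~\ref{as:gross}, they do not
vanish at $n$ points of $T$. Let $U=T+i$. If $i$ lies between consecutive
points $u,u'$ of $T$, then the residuals alternate on $U-u$ and $U-u'$ with
the same sign. If $i$ lies before or after all of $T$, let $u,u'$ be the
first and last points of $T$. Then the two signs are opposite. Both
conclusions contradict~\eqref{eq:single}.
\end{proof}

\begin{theorem}\label{th:repair}
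Suppose that Assumptions~\ref{as:haar} and~\ref{as:gross} hold, and that
every block has more trusted points than outliers. Then
Algorithm~\ref{alg:repair} stores a curve through $n$ trusted points after at
most $n+1$ interpolations on average.
\end{theorem}

\begin{proof}
Suppose that the current sample is not clean. Let $a$ be the number of
trusted suspects and $b$ the number of suspects that are outliers.

Every block contains a trusted point whose residual has, weakly, the sign of
the block's vote. Choose such a point in each $A_j$ and $C_j$, and label it
with the vote. Each trusted suspect has zero residual, so we may label it
with the sign opposite to its two votes. In the resulting sequence of trusted
points, there is a change of label for each $u_j$ that is not suspect, and
two changes for each trusted suspect. By Lemma~\ref{le:alt},
\[
  (n-a-b)+2a\le n-1,\qquad\text{that is,}\qquad b\ge a+1 .
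\]
Step 3 removes $b$ outliers and inserts at most $(a+b)/2$ on average. So the
expected number of outliers in the sample drops by at least $1/2$ in each
iteration, until the sample is clean. Initially this expected number is at
most $n/2$. Hence the expected number of samples drawn before the first clean
one is at most $n$.
\end{proof}

Suppose that each point is independently an outlier with probability at most
$1/2-\gamma$. The values of the outliers may be chosen afterwards. By
Hoeffding's inequality, the hypothesis on the blocks holds with probability
at least $1-\delta$ if each block has at least $\ln(3n/\delta)/(2\gamma^2)$
points. That hypothesis implies $r\ge3n+2|O|$. So, for exact data, the
stopping test of Corollary~\ref{co:exact} and its statement on global
minimizers apply here too.

\section{Models and comparison}\label{sec:models}

\subsection{Models that satisfy the Haar condition}

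\paragraph{Totally positive linear models.}
Let $\phi(x,t)=\sum_jx_j\psi_j(t)$, and suppose that the $n\times n$ minors
$\Delta_S$ of the matrix $(\psi_j(t_i))$ are nonzero and have the same sign.
Every curve $v$ satisfies $\sum_j(-1)^j\Delta_{T-u_j}v(t_{u_j})=0$ for
$|T|=n+1$, which gives Assumption~\ref{as:haar}. Examples are polynomials,
exponentials with known distinct real rates, and Gaussians with known
distinct centers and a common width~\cite{Kar}. Here an interpolation is the
solution of a linear system. Thus, for $r\ge4n+8$, every real linear code
with positive maximal minors can be decoded from $cr/\log^5(2n)$ arbitrary
errors, with an expected polynomial number of arithmetic operations.

\paragraph{Positive sums with unknown rates.}
Let $\psi(t,\omega)$ be $e^{\omega t}$ or $e^{-(t-\omega)^2}$, and consider
\begin{equation}\label{eq:mix}
  f(t)=\sum_{j=1}^k x_j\,\psi(t,\omega_j),\qquad x_j\ge0,\quad
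  \omega_j\in[a,b],
\end{equation}
where both the $x_j$ and the $\omega_j$ are unknown. This model cannot
interpolate all data, but it can be enlarged as in Pisarenko's
method~\cite{Pis}. Take all the curves
\[
  x_0\int_a^b\psi(t,\omega)\,d\omega+\int\psi(t,\omega)\,d\nu(\omega),
  \qquad x_0\in\R,
\]
where $\nu\ge0$ consists of at most $k$ atoms, and an atom at $a$ or $b$
counts as one half. We check Assumption~\ref{as:haar} with $n=2k+1$.

On $n$ given points, the vectors generated by nonnegative measures form a
closed convex cone in the nonnegative orthant. Lebesgue measure gives an
interior vector $v$. The boundary consists of the vectors generated by at
most $k$ atoms, counted as above~\cite[Ch.~II]{KS}. For any data vector $y$,
the line $y-x_0v$ meets this boundary, which gives an interpolant.

Next, subtract from one curve another whose $x_0$ is not larger. The negative
part of the resulting measure lies on the atoms of the second curve, so this
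measure has at most $2k$ sign changes. Both kernels are strictly totally
positive. Such a kernel maps a nonzero measure with at most $s$ sign changes
to a function that does not alternate on $s+2$ points~\cite[Ch.~5]{Kar}. This
completes the verification.

Consequently,~\eqref{eq:mix} is recovered from any $r\ge8k+12$ samples that
are exact except for $O(r/\log^5(2k))$ arbitrary errors, with a small enough
constant. No separation of the $\omega_j$ is needed. On average,
$O(k\log(2k))$ interpolations are used, and each is a convex moment problem.

\paragraph{Other nonlinear models.}
Suppose that a family of continuous functions on an interval has exactly one
member through any $n$ points with distinct abscissae. Then two members have
at most $n-1$ intersections, where interior intersections without crossing
count twice~\cite{Tor}. This implies Assumption~\ref{as:haar}. One example is
the family of solutions of $g^{(n)}=F(t,g)$ on $[0,1]$, for any continuous $F$
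whose Lipschitz constant in $g$ is less than $n!$. A function $v$ with $n$
zeros satisfies $\|v\|_\infty\le\|v^{(n)}\|_\infty/n!$, so the interpolant
exists and is unique by the contraction principle.

\subsection{Comparison against random sampling}

With the fraction of outliers allowed in Theorem~\ref{th:main}, RANSAC needs
$\exp(\Omega(n/\log^5n))$ trials to draw a clean sample. With the constant
fractions of Theorem~\ref{th:repair}, it needs $\exp(\Omega(n))$ trials. The
gain of our methods depends on the exact number of crossings.

\begin{proposition}\label{pr:sharp}
Replace $n+1$ by $n+2$ in Assumption~\ref{as:haar}, and let the interpolation
routine return any curve through the $n$ requested data points. Let $O$ be a
uniformly random set of $\eta r$ indices. Then there are instances with exact
data on which every algorithm that accesses the model only by $T$
interpolations requests a clean set with probability at most $T(1-\eta)^n$.
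\end{proposition}

\begin{proof}
Let $y_i=t_i^n$. The curves are the polynomials of degree less than $n$ and
one further function $f$. This function equals $y_i$ at the trusted points
and $y_i+\varepsilon$ at the outliers. For small $\varepsilon>0$, all the
divided differences of order $n$ of $f$ at the $t_i$ are positive. The same
holds for the difference between $f$ and any other curve, so that difference
cannot alternate on $n+2$ points.

Let the routine return $f$ for clean sets, and the interpolating polynomial
otherwise. Until a clean set is requested, neither the data nor the answers
depend on $O$. A fixed set is clean with probability at most $(1-\eta)^n$,
and the union bound gives the result.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the Haar condition removes the exponential cost of finding
an outlier-free sample. A nearly linear number of interpolations handles a
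fraction $c/\log^5(2n)$ of arbitrarily placed outliers. A linear number
handles any fixed fraction below $1/2$ of randomly placed ones, given on the
order of $n\log n$ points. For exact data, the LOVO problem is then solved
globally and $p$ is found.

The results have three limitations. First, we do not know whether a constant
fraction of arbitrarily placed outliers can be handled in polynomial time for
all Haar models. Second, noise in the trusted points is covered only through
Assumption~\ref{as:gross}. When interpolation is ill conditioned, this may
require the outliers to exceed the noise by a factor exponential in $n$, or
more. Third, not all the test models of~\cite{CLSS} are covered. The linear
and cubic models are, and so is the exponential model with nonnegative
coefficients and a bounded rate. The four-parameter logistic model and the
circle model are not. We report no numerical experiments and have not
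optimized the constants.

\end{document}
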